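\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Universal spectral correlators and the dimension of the critical set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\beta$-ensembles with a confining $C^4$ potential whose spectral density is supported on finitely many intervals. For $\beta>2$ we prove that the connected correlators depend asymptotically only on the support and on an $N$-dependent phase, provided the zeros of the density in the support have vanishing $2/\beta$-dimensional Hausdorff measure. The exponent is sharp: for every $\beta>2$ there is a $C^\infty$ one-cut potential, with a zero set of dimension $2/\beta$, whose two-point correlator does not converge to the universal one. For $\beta\le2$ the proof gives universality when the zero set is Lebesgue null and the effective potential is positive off the support.
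\end{abstract}

\section{The theorems}

The spectral fluctuations of a large random matrix keep very little memory of the potential. We ask how degenerate the spectral density may become before this ceases to be true. Fix $\beta>0$, put $\theta=\beta/2$, and consider the law
\begin{equation}\label{model}
\frac1{Z_N}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^Ne^{-\theta NV(\lambda_i)}\,d\lambda_i .
\end{equation}
For $\beta=2$ it describes the eigenvalues of a Hermitian matrix with weight $e^{-N\Tr V}$. The values $\beta=1,4$ give real symmetric and quaternion self-dual matrices. Throughout the paper,
\[
V\in C^4(\R),\qquad V(x)/\log|x|\to\infty\quad(|x|\to\infty).
\]
Write $L=\sum_i\delta_{\lambda_i}$ and $g_z(x)=1/(z-x)$ for $z\notin\R$. The connected resolvent $G(z_1,\dots,z_k)$, $k\ge2$, is the joint cumulant of $L(g_{z_1}),\dots,L(g_{z_k})$.

The measure $L/N$ converges to the equilibrium measure $\mu$, with compact support $S$. It is characterized by the property that, for some constant $\ell$, the effective potential
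\[
\zeta(x)=V(x)-2\int\log|x-y|\,d\mu(y)-\ell
\]
is nonnegative and vanishes on $S$. It has a continuous density $\rho$, the spectral density, which satisfies \cite{DKM}
\begin{equation}\label{rho}
\pi^2\rho(x)^2=\Big(\int\frac{V'(x)-V'(y)}{x-y}\,d\mu(y)-\frac{V'(x)^2}4\Big)_+ .
\end{equation}
Put $U=\{\rho>0\}$. We call $\Sigma=S\setminus U$ the \emph{critical set}.

Suppose that $S$ consists of $s$ disjoint intervals $S_1,\dots,S_s$, the cuts. Let $\cE(\sigma)=-\iint\log|x-y|\,d\sigma\,d\sigma$, and define
\[
v_S(f)=\sup_\sigma\{2\sigma(f)-\beta\cE(\sigma)\}.
\]
The supremum is over smooth densities compactly supported in the interior $S^\circ$, with integral zero on each cut. We write $v_S(f,g)$ for the associated bilinear form.

Let $\R^s_0$ and $\Z^s_0$ consist of the vectors with coordinate sum zero. For $n\in\R_0^s$, let $\sigma_n$ minimize $\cE$ among signed measures on $S$ with $\sigma(S_j)=n_j$. For a \emph{phase} $a\in\R_0^s$ define the random field
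\[
X_{S,a}(f)=Y(f)+\sigma_n(f),\qquad \mathbb P(n)\propto e^{-\frac\beta2\cE(\sigma_{n-a})}\quad(n\in\Z_0^s),
\]
where $Y$ is centred Gaussian with covariance $v_S$, independent of $n$. After centring, the law depends only on $a$ modulo $\Z_0^s$.

We say that \emph{universality holds} for $V$ if there are phases $a_N$ such that, for all $k\ge2$ and all bounded Lipschitz $f_1,\dots,f_k$, the joint cumulants satisfy
\[
\kappa\big(L(f_1),\dots,L(f_k)\big)=\kappa\big(X_{S,a_N}(f_1),\dots,X_{S,a_N}(f_k)\big)+o(1).
\]
In particular,
\[
G(z_1,z_2)=v_S(g_{z_1},g_{z_2})+\operatorname{Cov}_{a_N}\big(\sigma_n(g_{z_1}),\sigma_n(g_{z_2})\big)+o(1).
\]
For one cut $S=[-b,b]$ there is no phase, and this reads
\begin{equation}\label{onecut}
G(z_1,z_2)\longrightarrow\frac1{\beta(z_1-z_2)^2}\left(\frac{z_1z_2-b^2}{\sqrt{z_1^2-b^2}\sqrt{z_2^2-b^2}}-1\right).
\end{equation}

For $\beta=2$, formula \eqref{onecut} is due to Ambj\o rn, Jurkiewicz and Makeenko \cite{AJM}; see also \cite{BZ}. Johansson \cite{J} proved it for a class of one-cut polynomial potentials and all $\beta$. Ambj\o rn and Akemann \cite{AA} derived from the loop equation that, also for several cuts, the Hermitian two-point function depends on $V$ only through the endpoints. Bonnet, David and Eynard \cite{BDE} found that the discreteness of the filling numbers adds an oscillating term, so that a phase is needed; see Pastur \cite{P} for a rigorous treatment. For general $\beta$, the work of Shcherbina \cite{Sh} and of Borot and Guionnet \cite{BG} gives the following.

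\begin{theorem}[\cite{Sh,BG}]
Let $V$ be real analytic. Assume that $\rho>0$ on $S^\circ$, that $\rho$ vanishes like a square root at the endpoints, and that $\zeta>0$ off $S$. Then universality holds.
\end{theorem}

Bekerman, Lebl\'e and Serfaty \cite{BLS} allow sufficiently smooth potentials and finitely many zeros of finite order. They obtain a central limit theorem for test functions satisfying linear constraints attached to the gaps and to the zeros. For a smooth potential, however, $\Sigma$ can be a Cantor set. Our first result covers this situation. It makes no assumption on the order of vanishing, either in the bulk or at the edges.

\begin{theorem}\label{main}
Assume that $S$ consists of finitely many intervals. Universality holds in each of the following cases:
\begin{itemize}
\item[(i)] $\beta>2$, and $\Sigma$ has zero $2/\beta$-dimensional Hausdorff measure;
\item[(ii)] $\beta\le2$, $\Sigma$ has zero Lebesgue measure, and $\zeta>0$ off $S$.
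\end{itemize}
\end{theorem}

Case (i) needs no condition on $\zeta$. Our second result shows that its exponent cannot be increased.

\begin{theorem}\label{sharp}
For every $\beta>2$ there is $V\in C^\infty(\R)$, with $V-2x^2$ bounded, such that:
\begin{itemize}
\item[(i)] $S=[-1,1]$, $\rho$ vanishes like a square root at $\pm1$, and $\zeta>0$ off $S$;
\item[(ii)] $\Sigma$ has Hausdorff dimension $2/\beta$;
\item[(iii)] formula \eqref{onecut} fails for some $z_1,z_2\notin\R$.
\end{itemize}
\end{theorem}

For quaternion self-dual matrices, for example, the threshold dimension is $1/2$.

The proof of Theorem \ref{main} studies the symmetries of a limiting fluctuation field. The loop equation shows that any amount of charge can be moved within a component of $U$. A matrix bordering identity shows that integer charges can be moved between components. An inequality for theta functions then shows that the restriction to integers disappears across a set of zero $\min(1,2/\beta)$-dimensional measure.

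\section{Proofs}

Choose $I=[-R,R]$ with $\{\zeta=0\}\subset(-R+1,R-1)$. Let $\E_n^f$ denote expectation for $n$ ordered particles in $I$ with one-particle weight $e^{-\theta NV+f}$. We use $n\in\{N-1,N,N+1\}$, and omit $n=N$ and $f=0$ from the notation.

We use two standard large deviation facts, which allow uniformly convergent sequences of potentials \cite{AGZ,BG1,BG}. For fixed bounded continuous $f$, the measure $L/N$ converges to $\mu$ in probability. A closed set on which $\zeta>0$ contains a particle with exponentially small probability. In particular, restricting \eqref{model} to $I$ changes the cumulants of bounded statistics by $o(1)$.

Divided differences are written $h[x,y]$ and $h[x,y,z]$. Let $\cN(x)=L((-\infty,x])$.

\paragraph{An a priori bound.}
Stochastic comparisons for ordered $\beta$-ensembles appear in \cite{Ba,Gap}, and \cite{Gap} uses fixed external particles. We need the following form.

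\begin{lemma}\label{apriori}
Take any number of particles and any positive continuous weight on $I$. Let $g$ be Lipschitz. With constants depending only on $\beta$ and $R$:
\begin{itemize}
\item[(a)] $|\E^g\cN(x)-\E\cN(x)|\le1+C\|g'\|_\infty$;
\item[(b)] $\log\E e^{L(g)-\E L(g)}\le\|g'\|_1(1+C\|g'\|_\infty)$ and $\Var L(g)\le C\|g'\|^2_\infty$;
\item[(c)] reweighting the law by $e^{\Phi(\lambda)}$, where $|\partial_i\Phi|\le\ep$ for all $i$, changes $\E L(g)$ by at most $C\ep\|g'\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Holley's inequality \cite{KR} states that if two probability densities with respect to a product measure satisfy $p(y\vee y')p'(y\wedge y')\ge p(y)p'(y')$, then $p$ stochastically dominates $p'$. The function $D(y)=\prod_{i<j}(y_j-y_i)_+^\beta$ satisfies $D(y\vee y')D(y\wedge y')\ge D(y)D(y')$. Hence an increasing reweighting moves the particles stochastically to the right.

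Add atoms at $\pm(R+1)$ to the one-particle measure, and add one particle. Let $p$ be the normalized restriction of $D$ to configurations with the last particle at $R+1$ and the others in $I$. Define $p'$ in the same way, with the first particle at $-R-1$. Holley's condition holds for this pair.

Thus passing from the weight $w(x)(R+1-x)^\beta$ to $w(x)(R+1+x)^\beta$ lowers $\E\cN(x)$ by at most one. Since $w$ is arbitrary, a tilt by
\[
g_0(x)=\beta\log\frac{R+1+x}{R+1-x}
\]
always lowers $\E\cN(x)$ by an amount in $[0,1]$. If $|g'|\le kg_0'$ with $k$ an integer, the tilt by $g$ lies between the tilts by $\pm kg_0$. This proves (a).

For the first bound in (b), integrate
\[
\frac d{dt}\log\E e^{t(L(g)-\E L(g))}=-\int_I g'\,(\E^{tg}\cN-\E\cN)\,dx .
\]
Applying that bound to $\pm g/\|g'\|_\infty$ gives the variance bound.

In (c), both laws lie between the tilts by $\pm\ep x$. By the variance bound,
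\[
\int_I(\E^{-\ep x}\cN-\E^{\ep x}\cN)\,dx=\E^{\ep x}L(x)-\E^{-\ep x}L(x)\le C\ep .\qedhere
\]
\end{proof}

Put $\Lambda_N(f)=\log\E e^{L(f)-\E L(f)}$. By (a), on sets with bounded Lipschitz constant these functionals are equicontinuous for the separable seminorm $\|f'\|_1$. So every subsequence has a further subsequence along which $\Lambda_N(f)\to\Lambda(f)$ for all Lipschitz $f$. Fix such a subsequence, along which the corresponding functionals for $N+1$ particles also converge.

On finite-dimensional spaces, $\Lambda$ is the logarithm of a Laplace transform, and all derivatives of $\Lambda_N$ converge. Moreover
\begin{equation}\label{height}
D\Lambda(f)g=\lim\big(\E^fL(g)-\E L(g)\big)=-\int_Ig'H_f\,dx,\qquad H_f\in L^\infty(I).
\end{equation}

Let $\cV$ be the space of $\sigma\in C_c^\infty(U)$ with integral zero. Let $\cV_0$, respectively $\cV_\Z$, consist of those whose integral over each component of $U$ is zero, respectively an integer. Put
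\[
f_\sigma(x)=-\beta\int\log|x-y|\,d\sigma(y),\qquad Q(\sigma)=\sigma(f_\sigma)=\beta\cE(\sigma).
\]
Let $|\partial|$ be the Fourier multiplier $|k|$. If $\sigma=\varphi'$, with $\varphi$ compactly supported and extended harmonically to the upper half-plane $\mathbb H$, then
\begin{equation}\label{dirichlet}
f_\sigma'=-\beta\pi|\partial|\varphi,\qquad Q(\sigma)=\beta\pi\int_{\mathbb H}|\nabla\varphi|^2 .
\end{equation}
Call $\sigma$ a \emph{period} if $\Lambda(f+f_\sigma)-\Lambda(f)-\sigma(f)$ does not depend on $f$. Periods form a group. By continuity, $\sigma$ is a period exactly when
\begin{equation}\label{period}
\E^{f+f_\sigma}L(g)-\E^fL(g)\longrightarrow\sigma(g)\qquad\text{for all smooth }f,g .
\end{equation}

\paragraph{The loop equation.}
Integration by parts gives, for $\xi\in C_c^\infty(U)$ and smooth $f$,
\begin{equation}\label{loop}
\E_n^f\Big[\theta\iint\xi[x,y]\,dL\,dL+(1-\theta)L(\xi')-\theta NL(V'\xi)+L(f'\xi)\Big]=0 .
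\end{equation}
We linearize it in the manner of \cite{J}.

\begin{lemma}\label{cont}
For $\sigma\in\cV_0$ we have $\Lambda(f+f_\sigma)=\Lambda(f)+\sigma(f)+\frac12Q(\sigma)$. The same holds for $N+1$ particles.
\end{lemma}

\begin{proof}
Write $\xi[x,y]=\int_0^1\xi'(tx+(1-t)y)\,dt$ and expand $\xi'$ as a Fourier integral. By Lemma \ref{apriori}(b), replacing $L$ by its mean in the double integral costs $O(1)$. Subtract from \eqref{loop} its version with $f=0$, divide by $N$, and use \eqref{height} and $\E^fL/N\to\mu$. This gives
\[
\beta D\Lambda(f)(\Xi\xi)=-\int f'\xi\rho\,dx,\qquad \Xi\xi(x)=\int\xi[x,y]\,d\mu(y)-\tfrac12V'(x)\xi(x).
\]
The identity extends to $\xi\in C^2_c(U)$ by approximation.

Write $\sigma=\varphi'$ with $\varphi\in C_c^\infty(U)$. By \eqref{rho}, $\rho\in C^2(U)$, so we may take $\xi=\varphi/\rho$. Since $\zeta'=0$ on $U$,
\[
\beta\,\Xi\xi(x)=-\beta\,\mathrm{p.v.}\!\int\frac{\varphi(y)}{x-y}\,dy=f_\sigma(x).
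\]
Hence $D\Lambda(f)f_\sigma=\sigma(f)$. Integrate along $f+tf_\sigma$, and extend to Lipschitz $f$ by continuity.
\end{proof}

\paragraph{Inserting one eigenvalue.}

\begin{lemma}\label{integer}
Every $\sigma\in\cV_\Z$ is a period.
\end{lemma}

\begin{proof}
Fix $t\in U$ and smooth $f,g$. Put $z=t+i\eta$ and $k_z(x)=-\beta\log|z-x|$. We first show that, for small $\eta>0$,
\begin{equation}\label{insert}
\limsup_N\big|\E_{N+1}^{f+k_z}L(g)-\E_N^fL(g)-g(t)\big|\le C\sqrt\eta .
\end{equation}

Let $M$ be the symmetric matrix with diagonal $x_0,x_1,\dots,x_N$, entries $M_{0i}=M_{i0}=\sqrt{w_i}$ for $i\ge1$, and all other entries zero. Here $x_0\in\R$, $w_i>0$, and $x=(x_1<\dots<x_N)$. Let $y=(y_0<\dots<y_N)$ be its eigenvalues, and $u_j$ the squared zeroth components of its unit eigenvectors. Then $(x,x_0,w)\mapsto(y,u)$ is a bijection, with $u$ ranging over the open simplex, and $x$ interlaces $y$.

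Write $\Delta$ for the Vandermonde product and $\Pi=\prod_{i\ge1,\,j\ge0}|x_i-y_j|$. The Dixon--Anderson formulas \cite[Ch.~4]{F} are
\[
\prod_j u_j=\frac\Pi{\Delta(y)^2},\qquad \prod_i w_i=\frac\Pi{\Delta(x)^2},\qquad
du=\frac{\Delta(x)}{\Delta(y)}\,dx,\qquad dx_0\,dw=\frac{\Delta(y)}{\Delta(x)}\,dy,
\]
the last two at fixed $y$ and fixed $x$ respectively. They give
\[
\Delta(y)^\beta\prod_j u_j^{\theta-1}\,dy\,du=\Delta(x)^\beta\prod_i w_i^{\theta-1}\,dx\,dx_0\,dw .
\]

Sample $y$ according to $\E_{N+1}^{f+k_z}$. Put $b_j=|y_j-z|^2$, and take $u_j$ proportional to $\gamma_j/b_j$, with independent Gamma$(\theta)$ variables $\gamma_j$. The conditional density of $u$ is a constant times
\[
\prod_jb_j^\theta u_j^{\theta-1}\,\Big(\sum_jb_ju_j\Big)^{-(N+1)\theta}.
\]
The factor $\prod b_j^\theta$ cancels the tilt $k_z$. Also $\sum b_ju_j=\|(M-z)e_0\|^2=W+|x_0-z|^2$, where $W=\sum w_i$. Put
\[
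F=\theta NV-f,\qquad \Psi=\Tr F(M)-\sum_{i\ge1}F(x_i).
\]
On the set where the spectrum of $M$ lies in $I$, the joint density of $(x,x_0,w)$ is therefore proportional to
\begin{equation}\label{joint}
\Delta(x)^\beta e^{-\sum_{i\ge1}F(x_i)}\cdot e^{-\Psi}\,(W+|x_0-z|^2)^{-(N+1)\theta}\prod_iw_i^{\theta-1}.
\end{equation}

By the law of large numbers, $\sum b_ju_j\to(\int|y-z|^{-2}d\mu(y))^{-1}$ in probability. This limit is $O(\eta)$ because $\rho(t)>0$. So for a suitable $C_0$ the event
\[
W+|x_0-z|^2\le C_0\eta,\qquad x_1,\dots,x_N\in I'=[-R+1,R-1]
\]
has probability tending to one. Condition on it. This changes the mean of $\sum g(y_j)$ by $o(1)$, since its variance is bounded. For small $\eta$ the restriction on the spectrum is now automatic. Hence the law of $x$ is the $N$-particle law on $I'$ with tilt $f$, reweighted by a factor $e^{\Phi(x)}$, where $\partial_i\Phi=-\E[\partial_{x_i}\Psi\mid x]$.

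The Schur complement formula gives, for $i\ge1$,
\[
(\omega-M)^{-1}_{ii}=\frac1{\omega-x_i}+\frac{w_i}{(\omega-x_i)^2}\sum_j\frac{u_j}{\omega-y_j},\qquad
(\omega-M)^{-1}_{0i}=\frac{\sqrt{w_i}}{\omega-x_i}\sum_j\frac{u_j}{\omega-y_j}.
\]
Consequently, first for polynomial $F$ and then by approximation,
\begin{equation}\label{derivs}
\partial_{x_i}\Psi=w_i\sum_ju_jF'[x_i,x_i,y_j],\qquad \partial_{w_i}\Psi=\sum_ju_jF'[x_i,y_j].
\end{equation}
Thus $|\partial_{x_i}\Psi|\le CNw_i$ and $|\partial_{w_i}\Psi|\le CN$.

The vector field $w_iw_j(\partial_{w_i}-\partial_{w_j})$ preserves $W$. Integration by parts along it in \eqref{joint} has no boundary terms, and gives
\[
\theta\,\E[w_j-w_i\mid x]=\E[w_iw_j(\partial_{w_i}\Psi-\partial_{w_j}\Psi)\mid x].
\]
Summing over $j$ and using $W\le C_0\eta$, we get $(\theta-C\eta)N\,\E[w_i\mid x]\le\theta C_0\eta$. Therefore $|\partial_i\Phi|\le C\eta$.

By Lemma \ref{apriori}(c) on $I'$, the mean of $\sum_{i\ge1}g(x_i)$ is $\E_N^fL(g)+O(\eta)+o(1)$. The second formula in \eqref{derivs}, with $g$ in place of $F$, gives
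\[
\Big|\sum_jg(y_j)-\sum_{i\ge0}g(x_i)\Big|\le\|g''\|_\infty W .
\]
Since $|x_0-t|\le\sqrt{C_0\eta}$, this proves \eqref{insert}.

By Lemma \ref{cont} it remains to treat $\sigma=\nu_1-\nu_2$, where $\nu_i$ is a smooth probability density compactly supported in a component $U_i$ of $U$. Choose $t_i\in U_i$ and put $z_i=t_i+i\eta$. Two applications of \eqref{insert} give
\[
\E^{f+f_\sigma}L(g)-\E^fL(g)=g(t_1)-g(t_2)+\E_{N+1}^{f+f_\sigma+k_{z_2}}L(g)-\E_{N+1}^{f+k_{z_1}}L(g)+O(\sqrt\eta)+o(1).
\]
We have $k_{z_i}=f_{p_i}$, where $p_i$ is the Poisson kernel at $z_i$. So the two tilts on the right differ by $f_\tau$, with $\tau=(\nu_1-p_1)-(\nu_2-p_2)$.

Take $\chi_i\in C_c^\infty(U_i)$ equal to one near $t_i$. Replacing $\nu_i-p_i$ by $(\int\chi_ip_i)\nu_i-\chi_ip_i$ turns $\tau$ into some $\tau_0\in\cV_0$, with $\|f_\tau-f_{\tau_0}\|_{C^1(I)}=O(\eta)$. By Lemmas \ref{apriori}(c) and \ref{cont}, the right side above equals
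\[
g(t_1)-g(t_2)+\tau_0(g)+O(\sqrt\eta)+o(1).
\]
Letting $N\to\infty$ and then $\eta\to0$ gives \eqref{period}.
\end{proof}

\paragraph{An inequality for theta functions.}
Let $D_0,\dots,D_m\subset\mathbb C$ be disjoint closed discs with centres $c_k$ and radii $r_k$. For $q\in\R^{m+1}$, let $\cE(q)$ be the least logarithmic energy of a signed measure with mass $q_k$ on $\partial D_k$. This is a quadratic form, positive definite on $\{\sum q_k=0\}$.

\begin{lemma}\label{theta}
For $0<\alpha\le1$, with sums over $q\in\Z^{m+1}$,
\[
\sum_{\sum q_k=1}e^{-\alpha\cE(q)}\le\Big(\sum_kr_k^\alpha\Big)\sum_{\sum q_k=0}e^{-\alpha\cE(q)} .
\]
\end{lemma}

\begin{proof}
Let $\mathfrak H=\bigoplus_kL^2(\partial D_k,|dz|/2\pi)$, and let $e_k$ be the normalized indicator of $\partial D_k$. The exterior algebra of $\mathfrak H$ is an orthogonal sum of sectors, labelled by the number of factors on each circle. Let $\|\Psi\|_p$ be the $\ell^p$ norm of the Hilbert norms of the components of $\Psi$ in these sectors. Then
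\begin{equation}\label{wedge}
\Big\|\Psi\wedge\sum_kb_ke_k\Big\|_p\le\|b\|_p\|\Psi\|_p,\qquad0<p\le2 .
\end{equation}
For $p=2$ this is the usual bound for exterior multiplication by a vector. For $p\le1$ it follows from the triangle inequality and the subadditivity of $t^p$, since multiplication by $e_k$ maps each sector contractively into a single sector. Bilinear Riesz--Thorin interpolation gives $1<p<2$.

Let $P(z)=\prod_k(z-c_k)^n$, of degree $d=n(m+1)$, and put
\[
\Psi_j=\frac1P\wedge\frac zP\wedge\dots\wedge\frac{z^{j-1}}P .
\]
As $P$ is monic, $\Psi_{d+1}$ is the product of $\Psi_d$ with the constant function $1=\sum_k\sqrt{r_k}\,e_k$. Let $Z_n(q)$ be the squared norm of the component of $\Psi_{d+\sum q_k}$ with $n+q_k$ factors on the $k$th circle. It is zero if some $n+q_k<0$. Taking $p=2\alpha$ in \eqref{wedge} gives
\begin{equation}\label{finite}
\sum_{\sum q_k=1}Z_n(q)^\alpha\le\Big(\sum_kr_k^\alpha\Big)\sum_{\sum q_k=0}Z_n(q)^\alpha .
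\end{equation}

We now let $n\to\infty$. With $n+q_k$ variables on the $k$th circle,
\[
Z_n(q)=\frac1{\prod_k(n+q_k)!}\int|\Delta(z)|^2\prod_i\frac{|dz_i|}{2\pi|P(z_i)|^2}.
\]
Expand $\log(c_k+r_ku-c_l-r_lv)=\sum_{a,b\ge0}B^{kl}_{ab}u^av^b$ for $k<l$. The coefficients decay exponentially because the discs are disjoint. Separating the factors that involve only one circle, we obtain
\[
Z_n(q)=C_n\prod_kr_k^{q_k^2}\;\E|F_q|^2,\qquad F_q=\exp\sum_{k<l}\sum_{a,b\ge0}B^{kl}_{ab}\,p_{k,a}\,p_{l,b}.
\]
Here $C_n=\prod_kr_k^{-n^2}\prod_{k<l}|c_k-c_l|^{-2n^2}$ and $p_{k,0}=q_k$. For $a\ge1$, $p_{k,a}=\Tr\mathsf U_k^a$, where the $\mathsf U_k$ are independent Haar unitary matrices of sizes $n+q_k$.

Expand $F_q$ in products of Schur functions, one for each $k$. The products whose $k$th partition has at most $n+q_k$ rows, for every $k$, are orthonormal, and the others vanish. If instead the $p_{k,a}$, $a\ge1$, are independent complex Gaussians of variance $a$, all the products are orthonormal. This is the comparison underlying \cite{DS}. In both cases $\E|F_q|^2$ can be summed degree by degree, by averaging over the rotation $p_{k,a}\mapsto e^{iat}p_{k,a}$. Hence $\E|F_q|^2$ increases with $n$ to its Gaussian value.

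A signed measure on the circles with Fourier coefficients $p_{k,a}$ has energy
\[
\sum_kq_k^2\log\frac1{r_k}+\sum_k\sum_{a\ge1}\frac{|p_{k,a}|^2}a-\log|F_q|^2 .
\]
In the variables $p_{k,a}/\sqrt a$, $a\ge1$, its quadratic part is the identity plus a trace class operator, independent of $q$. It is positive definite, because the logarithmic energy is positive on nonzero neutral charges. Completing the square in the Gaussian integral gives $Z_n(q)/C_n\uparrow Ce^{-\cE(q)}$, with $0<C<\infty$ independent of $q$. The lemma follows from \eqref{finite} by monotone convergence.
\end{proof}

\paragraph{Removing the critical set.}
For a positive definite $m\times m$ matrix $B$, put $\Theta_B(x)=\sum_{n\in\Z^m}e^{-\frac12(n+x)\cdot B(n+x)}$. By Poisson summation,
\begin{equation}\label{poisson}
\Theta_B(x)/\Theta_B(0)=\langle\cos(2\pi q\cdot x)\rangle_B ,
\end{equation}
where $\langle\cdot\rangle_B$ averages over $q\in\Z^m$ with weight $e^{-2\pi^2q\cdot B^{-1}q}$. Regev and Stephens-Davidowitz \cite{RS} proved that
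\begin{gather}
\Theta_B(y+x)\,\Theta_B(y-x)\,\Theta_B(0)^2\ge\Theta_B(x)^2\,\Theta_B(y)^2,\label{RS1}\\
\Theta_B(x)/\Theta_B(0)\ge\Theta_A(x)/\Theta_A(0)\qquad\text{if }B\le A\text{ as quadratic forms}.\label{RS2}
\end{gather}

We also need the following observation. Let $\cM(x)=\int e^{x\cdot By}P(dy)$ be finite everywhere, and suppose that
\begin{equation}\label{quasi}
\cM(x+e)=C_e\,e^{x\cdot Be}\cM(x)
\end{equation}
for each $e$ in a basis of a lattice. By uniqueness of Laplace transforms, $e^{e\cdot By}P(dy)$ is $C_e$ times the translate of $P$ by $e$. Define $b$ by $e\cdot Bb=\log C_e-\frac12e\cdot Be$ on this basis. Then
\begin{equation}\label{invariant}
\widetilde P(dy)=e^{\frac12(y-b)\cdot B(y-b)}P(dy)\quad\text{is invariant under the lattice.}
\end{equation}

From now on $\alpha=\min(1,2/\beta)$ and $\one=(1,\dots,1)$.

\begin{lemma}\label{remove}
Assume that $S$ has finitely many cuts and that $\Sigma$ has zero $\alpha$-dimensional Hausdorff measure. If $\sigma\in\cV$ has integral zero on each cut, then $D\Lambda(f)f_\sigma=\sigma(f)$ for all Lipschitz $f$.
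\end{lemma}

\begin{proof}
By linearity and Lemma \ref{cont}, we may take $\sigma=\nu_1-\nu_2$ as in Lemma \ref{integer}, with $U_1$ to the left of $U_2$ in the same cut. We claim that, for all $f$ and $t$,
\begin{equation}\label{convex}
\Gamma_\sigma(f,t):=\Lambda(f+tf_\sigma)+\Lambda(f-tf_\sigma)-2\Lambda(f)-t^2Q(\sigma)\ge0 .
\end{equation}
Granting this, $\gamma_f(t)=\Lambda(f+tf_\sigma)-t\sigma(f)-\frac12t^2Q(\sigma)$ is convex. By Lemma \ref{integer}, $\gamma_f(t+1)-\gamma_f(t)$ is independent of both $t$ and $f$. So $\gamma_f$ is affine, with slope independent of $f$. The slope is $\gamma_0'(0)=0$, which proves the lemma.

To prove \eqref{convex}, use an affine coordinate in which $-1\in U_1$ and $1\in U_2$. Let $K=\Sigma\cap[-1,1]$. Cover $K$ by finitely many open intervals, each meeting $K$, whose half-lengths satisfy $\sum r_k^\alpha\le\ep$. Since $\alpha\le1$, merging intervals does not increase this sum, so we may assume their closures are disjoint. Let $D_1,\dots,D_m$ be the closed discs with these diameters. For small $\ep$ they lie in $\{|z|\le b_0\}$, where $b_0<1$ is fixed.

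Let $h_k$ be the continuous function on $\mathbb C$ that equals $\delta_{kl}$ on $D_l$, vanishes for $|z|\ge1$, and is harmonic elsewhere. Put
\[
A_{kl}=\frac\pi\alpha\int_{\mathbb C}\nabla h_k\cdot\nabla h_l .
\]
Convolve the restrictions $h_k|_\R$ with one sufficiently narrow mollifier, and call the derivatives $\sigma_k$. They are linearly independent elements of $\cV_\Z$, and $\sum\sigma_k-\sigma\in\cV_0$. Let $B$ be their Gram matrix for $Q$. Mollification decreases $Q$, and $\beta/2\le1/\alpha$, so \eqref{dirichlet} and Dirichlet's principle give $B\le A$.

By Lemma \ref{integer}, the function $\cM(x)=\exp[\Lambda(f+\sum x_kf_{\sigma_k})-\Lambda(f)]$ satisfies \eqref{quasi} for $\Z^m$. By \eqref{invariant},
\[
\cM(x)=e^{x\cdot Bb+\frac12x\cdot Bx}\int_{[0,1)^m}\Theta_B(y-b-x)\,\widetilde P(dy).
\]
Cauchy--Schwarz and \eqref{RS1} give $\cM(x)\cM(-x)\ge e^{x\cdot Bx}(\Theta_B(x)/\Theta_B(0))^2$. By Lemma \ref{cont}, $\Gamma_\sigma$ is unchanged when an element of $\cV_0$ is added to $\sigma$. Taking $x=t\one$, and using \eqref{RS2} and \eqref{poisson}, we find
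\begin{equation}\label{reduce}
e^{\Gamma_\sigma(f,t)/2}\ge\frac{\Theta_A(t\one)}{\Theta_A(0)}\ge1-2\pi^2t^2\langle(q\cdot\one)^2\rangle_A .
\end{equation}

It remains to bound the last average. Let $u_q$ be the linear combination of the $h_k$ for which $-\frac1{2\pi}\nabla^2u_q$ has mass $q_k$ on $\partial D_k$. Then
\[
2\pi^2q\cdot A^{-1}q=\frac\alpha{2\pi}\int_{\mathbb C}|\nabla u_q|^2 .
\]
Fix $b_1\in(b_0,1)$ and a point $w$ with $|w|=b_1$. The map $z\mapsto1/(z-w)$ sends $\{|z|\ge1\}\cup\{\infty\}$ to a disc $D_0'$ of radius $r_0'\ge1$. It sends $D_k$ to a disc $D_k'$ of radius at most $Cr_k$. It turns $u_q-u_q(w)$ into the logarithmic potential of the minimizing measure on these discs with masses $\hat q=(-q\cdot\one,q)$. The Dirichlet integral is conformally invariant, so
\[
2\pi^2q\cdot A^{-1}q=\alpha\cE(\hat q),\qquad \cE(\hat q+e_0)=\cE(\hat q)-2u_q(w)+\cE(e_0),
\]
where $e_0$ is the unit charge on $D_0'$. Also $\cE(e_0)\le-\log r_0'$, by testing with the uniform measure on $\partial D_0'$. Lemma \ref{theta} therefore gives
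\[
\langle e^{2\alpha u_q(w)}\rangle_A\le1+C\ep .
\]
By the symmetry $q\mapsto-q$, it follows that $\langle u_q(w)^2\rangle_A\le C\ep$, uniformly in $w$. The mean of $u_q$ over $|w|=b_1$ is $(q\cdot\one)\log(1/b_1)$. Hence $\langle(q\cdot\one)^2\rangle_A\le C\ep$. Letting $\ep\to0$ in \eqref{reduce} proves \eqref{convex}.
\end{proof}

\paragraph{Eigenvalues outside the support.}
The next lemma removes the condition on $\zeta$ when $\beta>2$. It is also essential for Theorem \ref{sharp}.

\begin{lemma}\label{empty}
Let $\beta>2$. Assume that $S$ has finitely many cuts and that $\Sigma$ is Lebesgue null. Then the expected number of particles in any compact subset of $I\setminus S$ tends to zero.
\end{lemma}

\begin{proof}
In this proof $\E$ and $L$ refer to $n=N-1$ particles. Put
\[
\Phi(z)=\int\log|z-y|\,d(L-N\mu)(y),\qquad T=\int_S\E e^{\beta\Phi(x)}\,dx .
\]
The one-point density of the $N$-particle system at $x$ is at most $N\E e^{\beta\Phi(x)}/T$. We first prove that, for every probability density $\nu\in C_c^\infty(U)$,
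\begin{equation}\label{gain}
\E e^{\beta\nu(\Phi)}\le T\,N^{-\theta+o(1)} .
\end{equation}

We start from the standard energy bound
\[
\E\int_0^\infty e^{-k/N}\,|\widehat L(k)-n\widehat\mu(k)|^2\,\frac{dk}k\le CN\log N .
\]
To obtain it, bound $-\log|x|$ below by $-\log|x+i/N|$ in the interaction, and complete the square using $\zeta\ge0$ and the boundedness of $\rho$. Bound the partition function below by Jensen's inequality with respect to $\mu^{\otimes n}$. All errors are $O(N\log N)$.

Fix a small $\delta>0$. Let $\tilde\rho$ be $L/N$ convolved with a smooth mollifier of width $r=N^{-1+\delta/2}$. The energy bound and Plancherel's theorem give $\E\|\tilde\rho-\rho\|_2^2\to0$.

Put $\eta_0=N^{-1+\delta}$, $\eta_1=N^{-\delta}$ and $\ell_N=\log(\eta_1/\eta_0)$. Choose a smooth odd $\psi$, nonnegative on $\R_+$, equal to $\frac12$ on $[2\eta_0,\eta_1]$ and to zero on $[0,\eta_0]\cup[2\eta_1,\infty)$, with $|\psi^{(k)}(x)|\le C|x|^{-k}$ for $k\le2$. Then
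\begin{equation}\label{kernels}
\int\frac{\psi(x)}x\,dx=\ell_N+O(1),\qquad\iint\psi[x,y]^2\,dx\,dy=2\ell_N+O(1).
\end{equation}
Only $O(1)$ of the second integral comes from outside $[-4\eta_1,4\eta_1]^2$.

For $t\in\operatorname{supp}\nu$ let $\xi(x)=\psi(x-t)/\rho(t)$. In $\E e^{\beta\Phi(t)}$ substitute $\lambda_i\mapsto\lambda_i+\xi(\lambda_i)/N$, a transport of the kind used in \cite{BLS}, and apply Jensen's inequality. The first-order change of the logarithmic density, Jacobian included, has mean zero by \eqref{loop}. Since $\|\xi'\|_\infty/N\to0$ and $\theta>1$, Taylor's formula gives
\[
\log\E e^{\beta\Phi(t)}\ge\beta\E\Phi(t)+\frac{\beta-o(1)}N\,\E\!\int\frac{\xi(x)}{x-t}\,dL-\frac{\theta+o(1)}{2N^2}\,\E\!\iint\xi[x,y]^2\,dL\,dL-C .
\]

Integrate this against $\nu(t)\,dt$. By the $L^2$ convergence of $\tilde\rho$, the averages
\[
\E\int\frac{\tilde\rho(t+x)}{\rho(t)}\,\nu(t)\,dt,\qquad\E\int\frac{\tilde\rho(t+x)\tilde\rho(t+y)}{\rho(t)^2}\,\nu(t)\,dt
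\]
are uniformly bounded, and tend to one uniformly for $|x|,|y|\le4\eta_1$. Moving the arguments by at most $r$ changes the two kernels in \eqref{kernels} by at most
\[
Cr(\eta_0+|x|)^{-2}\qquad\text{and}\qquad C(r/\eta_0)(\eta_0+|x|+|y|)^{-2}.
\]
These have integral $o(1)$ on bounded sets. So we may replace $L/N$ by $\tilde\rho$, and we obtain
\[
\log(\|\nu\|_\infty T)\ge\int\log\E e^{\beta\Phi(t)}\,\nu(t)\,dt\ge\beta\E\nu(\Phi)+(\beta-\theta-o(1))\,\ell_N .
\]
Here $\beta-\theta=\theta$, and $\ell_N=(1-2\delta)\log N$ with $\delta$ arbitrary. Lemma \ref{apriori}(b) gives $\E e^{\beta\nu(\Phi)}\le C_\nu e^{\beta\E\nu(\Phi)}$. This proves \eqref{gain}.

For $x\notin S$, let $\omega_x$ be the harmonic measure of $\widehat{\mathbb C}\setminus S$ seen from $x$. By subharmonicity, $\Phi(x)\le\omega_x(\Phi)$. The density of $\omega_x$ is smooth on $S^\circ$, with inverse square root singularities at the endpoints.

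Choose $\ep>0$ with $\theta(1-\ep)>1$. Since $\Sigma$ is null, Harnack's inequality shows that each point of $I\setminus S$ has a neighbourhood on which $\omega_x=(1-\ep)\nu+\ep\nu_x$. Here $\nu$ is one fixed density as above, and the probability densities $\nu_x$ have $\int\nu_x\log\nu_x\le C$. Jensen's inequality gives $\E e^{\beta\nu_x(\Phi)}\le CT$. H\"older's inequality and \eqref{gain} now give, uniformly on this neighbourhood,
\[
N\E e^{\beta\Phi(x)}/T\le N^{1-\theta(1-\ep)+o(1)}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In both cases, a compact subset of $I\setminus S$ contains no particle with probability tending to one. In case (i) this is Lemma \ref{empty}. Together with Lemma \ref{apriori}(b), this shows that $\Lambda(f+g)=\Lambda(f)$ whenever $g$ vanishes near $S$. So the function $H_f$ of \eqref{height} is constant on each gap, and zero on the two outer components of $I\setminus S$. Extend it by zero to $\R$.

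Lemma \ref{remove} and \eqref{dirichlet} give
\begin{equation}\label{weak}
\beta\pi\int H_f\,|\partial|\varphi\,dx=-\int f'\varphi\,dx
\end{equation}
for $\varphi\in C_c^\infty(S^\circ)$ with $\operatorname{supp}\varphi'\subset U$. Since $\Sigma$ is null, these functions are dense in $H^1_0(S^\circ)$. As $H_f\in L^2$, \eqref{weak} holds for all $\varphi\in C_c^\infty(S^\circ)$.

Let $H_f^0$ be the solution of \eqref{weak} in the $H^{1/2}$ closure of $C_c^\infty(S^\circ)$, so that $v_S(f,g)=-\int g'H^0_f$. It is bounded, by the weak maximum principle and the identity $|\partial|(R^2-x^2)_+^{1/2}=1$ on $(-R,R)$. Choose $n(f)\in\R_0^s$ so that the distribution function of $\sigma_{n(f)}$ agrees with $H_f$ off $S$. The potential of $\sigma_{n(f)}$ is constant on each cut. Therefore
\[
H(x)=H_f(x)-H_f^0(x)-\sigma_{n(f)}((-\infty,x])
\]
is bounded, vanishes off $S$, and satisfies $|\partial|H=0$ on $S^\circ$. Its even Poisson extension is bounded and harmonic across $S^\circ$, and tends to zero on $\R\setminus S$ and at infinity. The finitely many endpoints do not affect the maximum principle, so $H=0$. Thus
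\[
D\Lambda(f)g=v_S(f,g)+\sigma_{n(f)}(g).
\]

Define $c(g)\in\R^s_0$ by $n\cdot c(g)=\sigma_n(g)$ for all $n\in\R_0^s$. The last formula shows that
\[
\Lambda(f)=\tfrac12v_S(f)+\Lambda_*(c(f))
\]
for some function $\Lambda_*$. Take smooth $\chi_j$ equal to $\delta_{ij}$ near $S_i$, and put $f=\sum c_j\chi_j$ with $c\in\R^s_0$. This identifies $e^{\Lambda_*}$ as the Laplace transform of the limit law $P$ of the centred vector $(L(\chi_j))_j$. Before centring, this vector has integer entries of sum $N$ with probability tending to one. So $P$ is carried by a single translate of $\Z^s_0$ in $\R_0^s$.

Let $B$ be the symmetric operator on $\R_0^s$ with $n\cdot Bn=\beta\cE(\sigma_n)$. For $n\in\Z_0^s$ choose $\sigma\in\cV_\Z$ with masses $n_j$ on the cuts. Then $c(f_\sigma)=Bn$, and Lemma \ref{integer} gives
\[
\Lambda_*(c+Bn)=\Lambda_*(c)+n\cdot c+C_n .
\]
This is \eqref{quasi} for $\cM(x)=e^{\Lambda_*(Bx)}$. By \eqref{invariant}, $P$ is a discrete Gaussian with quadratic form $B$. We have shown that \emph{every subsequential limit $\Lambda$ is the logarithmic Laplace functional $\Lambda^a$ of the centred field $X_{S,a}$, for some $a$.}

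Finally, metrize pointwise convergence on a countable set of test functions that is $\|f'\|_1$-dense in each Lipschitz ball. Choose $a_N$ in the compact torus $\R_0^s/\Z_0^s$ to minimize the distance from $\Lambda^{a_N}$ to $\Lambda_N$. Passing to subsequences along which both $a_N$ and $\Lambda_N$ converge shows that the differences of all cumulants of order at least two tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Now $\alpha=2/\beta<1$. Start from the cell $J_0=[-\frac12,\frac12]$, of level zero. In the middle half of each cell of level $l$, place $m_l$ equally spaced disjoint closed intervals of relative length $r_l$, its children, where
\[
m_l=m_0+l,\qquad r_l=C_1(4/m_l)^{1/\alpha}.
\]
The absolute constant $C_1$ is fixed in Step 2. Since $\alpha<1$, we can then choose $m_0\ge7$ so that $m_lr_l<\frac14$ for all $l$. Let $F_j$ be the union of the cells of level $j$, and $F=\bigcap F_j$. For $d>\alpha$ we have $m_lr_l^d\to0$, so $\dim F\le\alpha$.

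Fix $\varphi\in C_c^\infty(-1,1)$ equal to one near $J_0$. Put $f_*=f_{\varphi'}$ and $Q_*=Q(\varphi')$. The one-cut prediction for the variance of $L(f_*)$ is $v_{[-1,1]}(f_*)=Q_*$.

\smallskip
\emph{Step 1: the variance at phase zero.} Let $S^{(j)}=[-1,1]\setminus F_j^\circ$. Parametrize the measures $\sigma_n$ on $S^{(j)}$ by the values $h_J$ of their distribution functions on the cells of level $j$. Integer vectors $n$ correspond exactly to integer vectors $h$. Write $\beta\cE(\sigma_n)=h\cdot Ah$. Orthogonal projection for $\cE$ gives
\[
\sigma_n(f_*)=h\cdot A\one,\qquad v_{S^{(j)}}(f_*)=Q_*-\one\cdot A\one .
\]
Hence $\E e^{tX_{S^{(j)},0}(f_*)}=e^{t^2Q_*/2}\,\Theta_A(t\one)/\Theta_A(0)$, and \eqref{poisson} gives
\begin{equation}\label{deficit}
\Var X_{S^{(j)},0}(f_*)=Q_*-4\pi^2\langle(q\cdot\one)^2\rangle_A .
\end{equation}
We show that $q\cdot\one$ is odd with probability at least some $c_0>0$ independent of $j$. By \eqref{poisson} and \eqref{RS2} at $x=\one/2$, this probability can only decrease when the form $2\pi^2q\cdot A^{-1}q$ is increased.

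\smallskip
\emph{Step 2: a hierarchical upper bound.} Let $u$ be the harmonic extension to $\mathbb H$ of the distribution function of $\sigma_n$, so that $h\cdot Ah=\beta\pi\int_{\mathbb H}|\nabla u|^2$. For a cell $J$, let $\bar u_J$ be the mean of $u$ over $J\times\{|J|\}$. Put $R_J=J\times(r_l|J|,|J|)$ if $J$ has level $l<j$, and $R_J=J\times(0,|J|)$ if it has level $j$. These rectangles are disjoint. For a child $J'$ of a cell $J$ of level $l$,
\begin{equation}\label{resist}
|\bar u_{J'}-\bar u_J|^2\le\frac1\pi\log\frac{C_1}{r_l}\int_{R_J}|\nabla u|^2 .
\end{equation}

To see this, rescale so that $|J|=1$. Draw the upper semicircles of radii $r_l$ and $\frac18$ about the midpoint of $J'\times\{|J'|\}$. The squared difference of the two semicircle means is at most $\frac1\pi\log\frac1{8r_l}$ times the Dirichlet integral between them. On the other two parts of $R_J$, the trace and Poincar\'e inequalities bound the remaining differences of means with absolute constants. Cauchy--Schwarz adds the three constants. This fixes $C_1$, and proves \eqref{resist} for every $u\in H^1(R_J)$.

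In the same way, $|h_J-\bar u_J|^2\le C\int_{R_J}|\nabla u|^2$ at level $j$. Since $u=0$ on $\R\setminus[-1,1]$, the quantity $|\bar u_{J_0}|^2$ is at most $C$ times the Dirichlet integral outside $J_0\times(0,1)$.

Let $q(J)$ be the total charge in $J$. Telescoping gives
\[
q\cdot h=q(J_0)\bar u_{J_0}+\sum_{\text{level}(J)<j}\ \sum_{J'\text{ child of }J}q(J')(\bar u_{J'}-\bar u_J)+\sum_{\text{level}(J)=j}q(J)(h_J-\bar u_J).
\]
In $q\cdot A^{-1}q=\sup_h(2q\cdot h-h\cdot Ah)$, maximize over $u$ separately in each region. This yields
\[
2\pi^2q\cdot A^{-1}q\le K_0\,q(J_0)^2+\sum_{l<j}\ \sum_{\text{level}(J)=l}T_l\big((q(J'))_{J'\text{ child of }J}\big)+K_0\sum_{\text{level}(J)=j}q(J)^2 .
\]
Here $K_0$ is independent of $j$, and $T_l$ is a nonnegative quadratic form on $\R^{m_l}$. By \eqref{resist}, its diagonal entries are at most $\alpha\log(C_1/r_l)=\log(m_l/4)$. Increase them to exactly this value. We are also free to add terms $K_l\,q(J)^2$, with $K_l\ge0$, for the cells of level $l$.

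\smallskip
\emph{Step 3: summing over the tree.} Put $z_l=2^{-l}z_0$, where $0<z_0\le e^{-K_0}$ is so small that $9m_l^2z_l\le1$ for all $l$. Let $w_l(k)$ be the total weight of the configurations with charge $k$ in a cell of level $l$, normalized by $w_l(0)=1$. For the moment, leave out the term $K_0q(J_0)^2$. We claim that the added terms can be chosen so that
\[
w_l(\pm1)=z_l,\qquad\sum_{|k|\ge2}w_l(k)\le z_l .
\]

At level $j$ take $w_j(k)=z_j^{k^2}$. Suppose the claim holds at level $l+1$, and write $z=z_{l+1}$, $m=m_l$. The contributions to a cell of level $l$ are as follows.
\begin{itemize}
\item If no child is charged, the contribution is $1$, to $k=0$.
\item If exactly one child is charged, the contribution is $m(4/m)z=4z$ to each of $k=\pm1$, and at most $m(4/m)^4z\le z$ to all $|k|\ge2$ together.
\item If at least two children are charged, the total contribution is at most $(3mz)^2\le z$.
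\end{itemize}
After normalization, the weights at $\pm1$ are at least $2z=z_l$, and those at $|k|\ge2$ sum to at most $z_l$. Multiplication by a suitable $e^{-Kk^2}$, $K\ge0$, proves the claim.

Restoring $K_0q(J_0)^2$, the total charge is odd with probability at least $2z_0e^{-K_0}/(1+3z_0)=:c_0$. So the variance \eqref{deficit} is at most $Q_*-4c_0$ for every $j$.

\smallskip
\emph{Step 4: the potential.} Let $\rho_{\rm sc}(x)=\frac2\pi(1-x^2)_+^{1/2}$. Call a probability density $\rho$ admissible if $\rho-\rho_{\rm sc}$ is smooth and supported in $[-\frac34,\frac34]$. For such $\rho$ put
\[
V_\rho(x)=2x^2+2\int\log|x-y|\,(\rho-\rho_{\rm sc})(y)\,dy .
\]
This potential is smooth, and $V_\rho-2x^2$ is bounded. The effective potential of the pair $(V_\rho,\rho)$ is that of the Gaussian model: it vanishes on $[-1,1]$ and is positive outside. So $\rho$ is the spectral density of $V_\rho$.

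We construct admissible $\rho_j$, with zero set $F_j$ in $(-1,1)$, and integers $N_j\uparrow\infty$. Choose any such $\rho_0$. Given $\rho_{j-1}$, choose an admissible $\hat\rho$ with zero set $F_j$, and put $\tilde\rho=(1-\ep)\rho_{j-1}+\ep\hat\rho$. Its support is $S^{(j)}$ and its critical set is finite. Theorem \ref{main}(i) applies to $V_{\tilde\rho}$, even though $\zeta$ vanishes in the gaps. By its proof, $\Lambda_N\to\Lambda^a$ along a subsequence, for some $a\in\R_0^s$.

Choose a smooth $\tau$, compactly supported in $\{\tilde\rho>0\}\cap(-\frac34,\frac34)$, whose vector of masses on the cuts is $-a$. Tilting $X_{S^{(j)},a}$ by $f_\tau$ changes its phase to zero and leaves the Gaussian covariance unchanged. At size $N$, the same tilt replaces $V_{\tilde\rho}$ by $V_{\tilde\rho+\tau/N}$. Second derivatives of $\Lambda_N$ converge. So for a large $N_j$ in the subsequence, $\rho_j=\tilde\rho+\tau/N_j$ is admissible, has zero set $F_j$, and satisfies
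\[
\Var_{N_j,V_{\rho_j}}L(f_*)\le Q_*-3c_0 .
\]
By taking $\ep$ small and then $N_j$ large, we can also ensure that
\[
\rho_j\ge(1-2^{-j})\rho_{j-1},\qquad\|\rho_j-\rho_{j-1}\|_{C^j}\le2^{-j},
\]
and that the variances of $L(f_*)$ at the sizes $N_1,\dots,N_{j-1}$ change by at most $2^{-j}c_0$.

The limit $\rho$ is admissible, and its zero set in $(-1,1)$ is exactly $F$. As $F$ is nowhere dense, $V=V_\rho$ has $S=[-1,1]$ and $\Sigma=F\cup\{\pm1\}$. This gives (i). Moreover
\[
\Var_{N_j,V}L(f_*)\le Q_*-2c_0\qquad\text{for all }j\ge1 .
\]
The span of the functions $g_z$ is dense in $C^1(I)$. If \eqref{onecut} held for all nonreal $z_1,z_2$, Lemma \ref{apriori}(b) would therefore give $\Var L(f_*)\to Q_*$. This contradiction proves (iii). Finally, Theorem \ref{main}(i) now forces $\dim\Sigma\ge\alpha$, which proves (ii).
\end{proof}

\section{Comments}

There is a heuristic reason for the exponent $2/\beta$. At a zero of $\rho$, the counting function $\cN$ feels a weak potential of period one. In a log-gas the operator $\cos2\pi\cN$ has scaling dimension $2/\beta$, so it should matter on sets of larger dimension and not on sets of smaller dimension. On a whole line this is the criterion behind Schmid's localization transition \cite{Schmid}.

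The closest earlier result to Lemma \ref{remove} that we know is Garban's ``invisibility of the integers'' \cite{Ga}. It treats, at high temperature, a lattice free field conditioned to be integer on a line or on a fractal. Here Lemma \ref{theta} takes the place of a high temperature expansion, and this is what allows the exact threshold to be reached. Its case $\alpha=1$ is reminiscent of Painlev\'e's bound on analytic capacity. Theta functions and discrete Gaussians also appear in the recent work \cite{AC} on that capacity.

Theorem \ref{main} concerns the leading order of the connected correlators. It does not identify the phases $a_N$, the mean of $L(f)$, or the higher corrections in $1/N$ that are discussed in \cite{AA} and established for off-critical analytic potentials in \cite{BG}. We make no claim that its hypotheses are optimal for $\beta\le2$. Lemmas \ref{cont} and \ref{integer} do not use the finiteness of the number of cuts, so they may serve as a starting point for supports with infinitely many components.

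\begin{thebibliography}{99}
\bibitem{AA} J. Ambj\o rn and G. Akemann, \emph{New universal spectral correlators}, J. Phys. A 29 (1996) L555.
\bibitem{AJM} J. Ambj\o rn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B 251 (1990) 517.
\bibitem{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{Ba} J. Baslingker, \emph{Stochastic domination in beta ensembles}, arXiv:2304.09236.
\bibitem{BLS} F. Bekerman, T. Lebl\'e and S. Serfaty, Electron. J. Probab. 23 (2018); arXiv:1706.09663.
\bibitem{BDE} G. Bonnet, F. David and B. Eynard, J. Phys. A 33 (2000) 6739.
\bibitem{BG1} G. Borot and A. Guionnet, Comm. Math. Phys. 317 (2013) 447.
\bibitem{BG} G. Borot and A. Guionnet, \emph{Asymptotic expansion of beta matrix models in the multi-cut regime}, arXiv:1303.1045.
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B 402 (1993) 613.
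\bibitem{DKM} P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, J. Approx. Theory 95 (1998) 388.
\bibitem{DS} P. Diaconis and M. Shahshahani, J. Appl. Probab. 31A (1994) 49.
\bibitem{F} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
\bibitem{Ga} C. Garban, \emph{Invisibility of the integers for the discrete Gaussian chain via a Caffarelli--Silvestre extension of the discrete fractional Laplacian}, arXiv:2312.04536.
\bibitem{J} K. Johansson, Duke Math. J. 91 (1998) 151.
\bibitem{KR} S. Karlin and Y. Rinott, J. Multivariate Anal. 10 (1980) 467.
\bibitem{P} L. Pastur, J. Math. Phys. 47 (2006) 103303.
\bibitem{RS} O. Regev and N. Stephens-Davidowitz, \emph{An inequality for Gaussians on lattices}, SIAM J. Discrete Math. 31 (2017) 749.
\bibitem{Schmid} A. Schmid, Phys. Rev. Lett. 51 (1983) 1506.
\bibitem{Sh} M. Shcherbina, J. Stat. Phys. 151 (2013) 1004.
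\bibitem{Gap} \emph{Large-gap asymptotics for $\beta$-ensembles}, preprint, arXiv:2612.43767.
\bibitem{AC} \emph{Subadditivity of analytic capacity}, preprint, arXiv:2612.12389.
\end{thebibliography}

\end{document}
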